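# No Exponential Quantum Advantage in the Tangent Kernel Regime: Classical Simulation of Wide Quantum Neural Networks with Arbitrary Gates

Claude

*Autonomous unpublished manuscript*

## Abstract

Wide quantum neural networks (QNNs) are among the few variational quantum models that provably train, and their predictions are governed by the quantum neural tangent kernel (QNTK). Whether this regime permits an exponential quantum advantage has remained open. Known classical algorithms need Clifford gates, small light cones, noise, or single-qubit gates that are randomized about every axis.

We answer the question negatively for the architecture of Girardi and De Palma with uniform initialization. For $m$ qubits, arbitrary two-qubit gates, arbitrary connectivity and polynomial depth, we compute the QNTK and the Gaussian process describing the trained network to inverse-polynomial accuracy in classical time $m^{O(\log m)}$. No data from a quantum device is used. On lattices at polylogarithmic depth, the time is $m^{O(\log\log m)}$. The algorithm also handles gates controlled by oracles, and in that setting we prove that its quasi-polynomial cost is optimal up to the constant in the exponent.

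## 1 Introduction

A useful QNN must be both trainable and hard to simulate. Neural tangent kernel theory [1] provides a route to trainability. Abedi, Beigi and Taghavi [2] proved that wide, geometrically local QNNs of constant depth train lazily, but these networks are easy to simulate.

Girardi and De Palma [3] allowed the depth to grow. They proved that the trained network fits its data and converges to a Gaussian process determined by two kernels at initialization. In their regime, the light cone of a measured qubit can contain polynomially many qubits, so direct simulation takes exponential time. They pointed out that this leaves room for a quantum advantage.

Melchor Hernandez, Pastorello and De Palma [4] ruled out such an advantage when all fixed gates, including the data encoding, are Clifford gates. This condition excludes continuous encodings such as angle encoding, a limitation emphasized in [5]. The general case has remained open.

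The QNTK also appears in the work of Huang, Tan and Jose [6] on contextual bandits. They freeze a QNN at a random initialization and control the cost of learning through the effective dimension of the resulting kernel. They also argue that concentration in random circuits keeps this dimension small. Our analysis uses a kernel on the *angles* at every intermediate point of the circuit. We prove that its effective dimension is always quasi-polynomial, and we show how a classical computer can find the features that matter.

The paper makes three contributions.

- We give a classical algorithm for circuits with $T$ arbitrary gates whose target qubits receive random rotations about a single axis. It achieves root-mean-square error $\varepsilon$ in time $T^{O(\log(1/\varepsilon))}$ (Theorem 1).
- We deduce quasi-polynomial algorithms for the QNTK, the gradient features and the trained Gaussian process of wide QNNs (Theorem 2 and Corollary 3).
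- We prove a matching $T^{\Omega(\log(1/\varepsilon))}$ query lower bound for circuits with oracle gates (Theorem 4).

**Related Works:** Besides [4], the closest result is that of Angrisani et al. [7]. They simulate noiseless circuits in quasi-polynomial time when each layer is *locally scrambling*, meaning that its distribution is invariant under single-qubit Clifford gates. They explicitly exclude rotations about a single axis, which is the randomization used in [3]. Other Pauli propagation guarantees rely on noise [8].

Classical surrogates [9] are fitted to data from a quantum device, and a circuit can be learnable in this way while remaining hard to simulate [10]. The conjectured link between trainability and simulability [11] also permits quantum data acquisition. Our algorithm receives only the description of the circuit.

Several tools come from earlier work. The truncation sweep follows the density matrix renormalization group [12]. The path estimator adapts the sampling method of Van den Nest [13]. The kernel on angles is that of the pretty good measurement [14], and its analysis uses Lieb's concavity theorem [15]. The lower bound hides a subspace as in Simon's problem [16].

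## 2 Background Setup and Quantum Neural Networks

### 2.1 Quantum Neural Networks

Following [3], a QNN on $m$ qubits with $L$ layers applies

$$U(\theta,x)=V_L(x)W_L(\theta)\cdots V_1(x)W_1(\theta),\qquad W_\ell(\theta)=\bigotimes_{j=1}^m e^{-\mathrm i\theta_{\ell j}P_{\ell j}}.$$

Each $P_{\ell j}$ is a single-qubit Hermitian matrix with eigenvalues $+1$ and $-1$. Each $V_\ell(x)$ consists of one- and two-qubit gates on disjoint qubits. Their positions are fixed, while their entries may depend arbitrarily on the input $x$. The angles are initialized independently and uniformly on $[0,\pi]$.

For single-qubit observables $O_k$ of norm at most one and a normalization $N(m)$, the model is

$$f(x;\theta)=\frac1{N(m)}\sum_{k=1}^m f_k(x;\theta),\qquad f_k(x;\theta)=\langle0^m|U^\dagger O_kU|0^m\rangle .$$

As in [3, 6], we assume $\mathbb E f_k(x;\theta)=0$.

Let $\mathcal N_k$ be the set of angles in the past light cone of $O_k$, and let $|\mathcal N|=\max_k|\mathcal N_k|$. Let $|\mathcal M|$ be the largest number of sets $\mathcal N_k$ that contain one angle. Define

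$$\Lambda=\max\{1,\ 4m|\mathcal M||\mathcal N|/N(m)^2\}.$$

### 2.2 Problem Setting: Computing the Tangent Kernel

The analytic QNTK and the initial covariance are

$$K(x,x')=\mathbb E\langle\nabla_\theta f(x;\theta),\nabla_\theta f(x';\theta)\rangle,\qquad \mathcal K(x,x')=\mathbb E[f(x;\theta)f(x';\theta)].$$

Take $n$ training inputs $\mathbf X$ with labels $\mathbf Y\in[-1,1]^n$. Let $g$ be a centered Gaussian process with covariance $\mathcal K$. For training time $s\in[0,\infty]$, set

$$g_s(x)=g(x)+a_s(x)^\top(\mathbf Y-g(\mathbf X)),\qquad a_s(x)=\int_0^s e^{-uK(\mathbf X,\mathbf X)}\,du\;K(\mathbf X,x). \tag{1}$$

The learning rate and any normalization of $K$ are absorbed into $s$. Under growth conditions on the architecture, (1) describes the trained network as $m\to\infty$ [3]. Our task is to compute $K$, $\mathcal K$ and the law of (1) classically.

The condition used in [3, 6] for concentration of the QNTK is

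$$Lm|\mathcal M|^4|\mathcal N|^2/N(m)^4\to0 . \tag{2}$$

It implies $\Lambda=O(\sqrt m)$. We use it only to simplify running times.

### 2.3 Randomly Phased Circuits

Our algorithm works in a more general model.

**Definition 1.** A *randomly phased circuit* on $m$ qubits has $T\ge2$ steps. Step $t$ has a target set $Q_t$ of at most two qubits and applies $C_tD_t$, where:

- $D_t|y\rangle=e^{\mathrm i\theta_t\cdot y|_{Q_t}}|y\rangle$, and the vectors $\theta_t$ are independent and uniform on $[0,2\pi)^{Q_t}$;
- $C_t$ is a fixed unitary with $\langle z|C_t|y\rangle=0$ unless $z$ and $y$ agree outside $Q_t$.

Write $\psi_0=|0^m\rangle$ and $\psi_t=C_tD_t\psi_{t-1}$. The output is $F(\theta)=\langle\psi_T|O|\psi_T\rangle$, where $O$ is diagonal with entries $O(y)\in[-1,1]$.

A gate may thus be controlled by any number of other qubits. After local changes of basis, every $f_k$ is the output of such a circuit with $T\le2|\mathcal N|$ (Appendix B).

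We count arithmetic operations. Reading an entry of a gate or of $O$ has unit cost, and diagonalizing a Hermitian matrix has polynomial cost. Norms of functions are $L^2$ norms over the angles. Inner products are conjugate-linear in the first argument.

## 3 Backward Feature Selection Algorithm

### 3.1 Algorithm Description

The algorithm moves from the last gate to the first. At *cut* $t$, just after step $t$, it retains at most $B$ orthonormal functions $\phi_{t,j}$ of the later angles $\theta_{t+1},\dots,\theta_T$. Each carries a *label* $\nu_j\in\{-1,0,1\}^m$.

To cross step $t$, it forms at most $9B$ orthonormal *candidates*

$$\chi_{j,w}=e^{\mathrm iw\cdot\theta_t}\phi_{t,j},\qquad w\in\{-1,0,1\}^{Q_t}.$$

The label $\nu_{j,w}$ of $\chi_{j,w}$ equals $w$ on $Q_t$ and $\nu_j$ elsewhere. A *feature* at cut $t-1$ is a unit-norm combination of candidates with a common label. At cut $T$, the only feature is the constant $1$, with label $0$.

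Let $U_{>t}=C_TD_T\cdots C_{t+1}D_{t+1}$. To a feature $\phi$ at cut $t$ we associate the operator

$$X_t[\phi]=\mathbb E\big[\overline\phi\;U_{>t}^\dagger OU_{>t}\big].$$

Let $p_t$ be the law of $y_t$ in the Markov chain with $y_0=0^m$ and transition probabilities $|\langle y_t|C_t|y_{t-1}\rangle|^2$. Features are ranked using the form

$$\langle X,X'\rangle_t=\sum_{y,z}\frac{p_t(y)+p_t(z)}2\,\overline{X_{zy}}\,X'_{zy}. \tag{3}$$

The operators $X_t[\phi]$ are never stored. Their inner products are estimated by sampling the Markov chain, as described in Lemma A.4.

**Algorithm 1: Backward Feature Selection**

1. **Input:** a randomly phased circuit, accuracy $\varepsilon$, failure probability $\delta$.
2. **Initialization:** set $r=\lceil\log_2 8T\rceil$ and $B=\lceil3eT(2/\varepsilon^2)^r\rceil$. Retain the constant feature at cut $T$.
3. **For** $t=T,\dots,1$:
   - Form the candidates $\chi_c$, indexed by $c=(j,w)$.
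   - Compute a Hermitian estimate $\widehat G$ of $G_{cc'}=\langle X_{t-1}[\chi_c],X_{t-1}[\chi_{c'}]\rangle_{t-1}$ with entrywise error at most $1/(9B^2)$. Set entries between different labels to zero.
   - Diagonalize each label block. Each eigenvector $u$ gives a feature $\sum_c\overline{u_c}\chi_c$.
   - Retain the $B$ features with the largest eigenvalues, or all of them if there are fewer.
4. Compute estimates $\widehat a_j$ of $\langle0^m|X_0[\phi_{0,j}]|0^m\rangle$ with error at most $\varepsilon/\sqrt{2B}$.
5. **Output:** $\widetilde F=\sum_j\widehat a_j\phi_{0,j}$.

The output is stored as a *matrix product* $\widehat a^\top M_1(\theta_1)\cdots M_T(\theta_T)$. Here $M_t$ expresses the retained features at cut $t-1$ through those at cut $t$. Its dimensions are at most $B$, and its entries have frequencies in $\{-1,0,1\}^{Q_t}$.

**Comparison with Existing Algorithms.**

- The algorithm of [4] replaces the angles by discrete values that make the entire circuit Clifford. Algorithm 1 uses no algebraic property of the gates beyond unitarity.
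- The algorithm of [7] discards Pauli operators of high weight. This fails for single-axis randomization: a GHZ state keeps a correlation of constant size across all its qubits under random phases. Algorithm 1 adapts its features to the circuit.

### 3.2 Error Analysis

The following quantity explains why few features suffice.

**Definition 2.** For a random state $\psi(\theta)$ with mean $\rho=\mathbb E|\psi\rangle\langle\psi|$, define the kernel

$$R(\theta,\theta')=\big|\langle\psi(\theta)|\rho^{-1/2}|\psi(\theta')\rangle\big|^2,$$

with inverses taken on the support. Its *effective dimension* $\widetilde d(\lambda)$ is the number of eigenvalues of the associated integral operator that are at least $\lambda$.

**Main Results**

**Theorem 1.** *Let $\varepsilon,\delta\in(0,1/2]$. For every randomly phased circuit, Algorithm 1 runs in time*

$$\mathrm{poly}(m)\,T^{O(\log(1/\varepsilon))}\log(1/\delta),$$

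*and with probability at least $1-\delta$ its output satisfies $\mathbb E_\theta|F-\widetilde F|^2\le\varepsilon^2$.*

**Proof Sketch.** Appendix A gives the full argument, which has three parts.

1. **Effective Dimension.** Each random rotation multiplies $\operatorname{Tr}R^r$ by at most $1+2^{1-r}$. After $q$ rotations, $\widetilde d(\lambda)\le e\lambda^{-\lceil\log_22q\rceil}$.
2. **Sampling with Bounded Variance.** The random phases make distinct computational paths orthogonal. Bessel's inequality then gives an estimator of the entries of $X_t[\phi]$ whose second moment is at most one, at any depth. The labels make it computable.
3. **Truncation Error.** Errors from different cuts are orthogonal. The discarded features each have weight $O(1/B)$, so the first part bounds their combined effect.

**Theorem 2.** *Let $\varepsilon,\delta\in(0,1/2]$. For any QNN of Section 2.1 and inputs $x,x'$, a classical algorithm running in time*

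$$\mathrm{poly}(m)\,(2|\mathcal N|)^{O(\log(\Lambda/\varepsilon))}\log(1/\delta)$$

*returns the following with probability at least $1-\delta$:*

1. *$K(x,x')$ and $\mathcal K(x,x')$ to additive error $\varepsilon$;*
2. *an explicit function $\widetilde f(x;\cdot)$ with $\|f-\widetilde f\|\le\varepsilon$ and $\|\nabla f-\nabla\widetilde f\|\le\varepsilon$.*

The proof is in Appendix B.

**Corollary 3.** *Suppose $K(\mathbf X,\mathbf X)\succeq\lambda_0I$ with $0<\lambda_0\le1$. For every $s\in[0,\infty]$, the mean and covariance of (1) at given inputs $x,x'$ can be computed to error $\varepsilon$, with probability $1-\delta$, in time*

$$\mathrm{poly}(m,n)\,(2|\mathcal N|)^{O(\log(n\Lambda/(\lambda_0\varepsilon)))}\log(1/\delta).$$

*Proof.* Kernel entries are bounded by $\Lambda$ (Appendix B), so $\|a_s\|\le\sqrt n\Lambda/\lambda_0$. Estimate the entries symmetrically to error $\eta\le\lambda_0/(2n)$. Duhamel's formula gives $\|e^{-uK}-e^{-u\widetilde K}\|\le un\eta e^{-u\lambda_0/2}$ for the training matrices. Hence, uniformly in $s$,

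$$\|a_s-\widetilde a_s\|\le2\sqrt n\,\eta/\lambda_0+4n^{3/2}\Lambda\eta/\lambda_0^2 .$$

The mean is $a_s^\top\mathbf Y$. The covariance is quadratic in $a_s$ and linear in $\mathcal K$. It therefore suffices to take $1/\eta$ polynomial in $n\Lambda/(\lambda_0\varepsilon)$. ∎

**Theorem 4.** *Let $m$ be sufficiently large, let $k$ be an integer with $1\le k\le\sqrt m$, and let $\varepsilon=2^{-k-5}$. There is a randomly phased circuit on $m+1$ qubits, with $2m+2$ steps and two Boolean oracle gates, with the following property. Any classical algorithm that estimates $\operatorname{Var}F$ to error $\varepsilon$, with probability at least $0.95$ for every choice of oracles, makes at least $m^{k/64}$ queries. The same holds for the tangent kernel value $\mathbb E|\nabla F|^2$.*

The proof is in Appendix C.

### 3.3 Discussion and Comparison with Direct Simulation

**Cost by architecture.** Under (2), Theorem 2 gives the following bounds. The accuracy is inverse-polynomial except in the last row.

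| Architecture | Light-cone simulation | Theorem 2 |
|---|---|---|
| Any connectivity, logarithmic to polynomial depth | up to $2^{m^{\Theta(1)}}$ | $m^{O(\log m)}$ |
| Lattice of fixed dimension $d\ge2$, $L=O(\log m)$ | $2^{O(\log^dm)}$ | $m^{O(\log\log m)}$ |
| The same, with $N(m)=\Omega(\sqrt m)$ and constant accuracy | $2^{O(\log^dm)}$ | $\mathrm{poly}(m)$ |

Our lattice bounds use only $|\mathcal M|,|\mathcal N|\le\mathrm{polylog}(m)$, so they also hold at polylogarithmic depth.

**The size of the remaining advantage.** A quantum computer estimates both quantities in Theorem 4 in time $\mathrm{poly}(m,1/\varepsilon)$, by sampling angles and using the parameter-shift rule. For $k=\lceil\log_2m\rceil$, Theorems 1 and 4 put the classical query complexity at $m^{\Theta(\log m)}$. With oracle gates, the advantage is therefore exactly quasi-polynomial. The lower bound does not apply to explicit two-qubit gates, for which a polynomial-time algorithm remains possible.

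**The role of random initialization.** Some hypothesis like a fresh angle on every target is necessary. A deep block without random angles can perform an arbitrary quantum computation. Our results also make no claim about training that leaves the kernel regime.

## 4 Conclusion

One uniformly random rotation per qubit and layer is enough to make the tangent kernel of a QNN classically computable in quasi-polynomial time. This excludes an exponential advantage in the kernel regime of [3], whatever the two-qubit gates, connectivity or data encoding. The main remaining question is whether the cost can be made polynomial for explicit two-qubit gates. By Theorem 4, such an algorithm would have to use more than the structure in Definition 1.

## Appendix A: Proof of Theorem 1

### A.1 Effective dimension

We use the following case of Lieb's theorem [15]: for every square matrix $Y$, the function

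$$\rho\mapsto\operatorname{Tr}(Y^\dagger\rho^{1/2}Y\rho^{1/2})=\|\rho^{1/4}Y\rho^{1/4}\|_F^2$$

is concave on positive semidefinite matrices.

**Lemma A.1.** *Let $\psi(\theta)$ be obtained from a fixed unit vector by fixed unitaries and $q$ independent uniform single-qubit phase rotations, in any order. For every integer $r\ge2$,*

$$\operatorname{Tr}R^r\le(1+2^{1-r})^q .$$

*Proof.* Initially $R=1$, and fixed unitaries do not change $R$. Consider one further rotation,

$$\psi'=\Pi_0\psi+e^{\mathrm i\vartheta}\Pi_1\psi,$$

where $\Pi_0,\Pi_1$ project on the two values of a qubit. Put $Z=\Pi_0-\Pi_1$. The new mean is $\sigma=(\rho+Z\rho Z)/2$, which commutes with $Z$. Define

$$k_a(\theta,\theta')=\langle\psi(\theta)|\Pi_a\sigma^{-1/2}\Pi_a|\psi(\theta')\rangle,\qquad a\in\{0,1\}.$$

The new kernel is

$$R'=\big|k_0+e^{\mathrm i(\vartheta'-\vartheta)}k_1\big|^2=R_0+e^{\mathrm i(\vartheta'-\vartheta)}R_++e^{-\mathrm i(\vartheta'-\vartheta)}R_-,$$

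where $R_0=|k_0|^2+|k_1|^2$, $R_+=k_1\overline{k_0}$ and $R_-=k_0\overline{k_1}$.

Write $\operatorname{Tr}(R')^r$ as the expectation of a cyclic product of $r$ kernel values. Averaging over the $r$ copies of $\vartheta$ forces every factor to contribute the same one of these three terms. Since $|R_\pm|\le R_0/2$ pointwise,

$$\operatorname{Tr}(R')^r=\operatorname{Tr}R_0^r+\operatorname{Tr}R_+^r+\operatorname{Tr}R_-^r\le(1+2^{1-r})\operatorname{Tr}R_0^r .$$

It remains to prove $0\preceq R_0\preceq R$, which gives $\operatorname{Tr}R_0^r\le\operatorname{Tr}R^r$. This is a standard data-processing argument. For a function $\varphi(\theta)$, put $M=\mathbb E[\varphi\,|\psi\rangle\langle\psi|]$ and $M'=(M+ZMZ)/2$. These operators are supported on the supports of $\rho$ and $\sigma$, respectively. Expanding the kernels gives

$$\alpha:=\langle\varphi,R_0\varphi\rangle=\|\sigma^{-1/4}M'\sigma^{-1/4}\|_F^2,\qquad \beta:=\langle\varphi,R\varphi\rangle=\|\rho^{-1/4}M\rho^{-1/4}\|_F^2 .$$

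The matrix $Y=\sigma^{-1/2}M'\sigma^{-1/2}$ commutes with $Z$. Thus Lieb's function takes equal values at $\rho$ and $Z\rho Z$, and concavity yields

$$\|\rho^{1/4}Y\rho^{1/4}\|_F^2\le\|\sigma^{1/4}Y\sigma^{1/4}\|_F^2=\alpha .$$

By Cauchy–Schwarz,

$$\alpha=\operatorname{Tr}(Y^\dagger M')=\operatorname{Tr}(Y^\dagger M)\le\sqrt{\alpha\beta}.$$

Hence $\alpha\le\beta$. ∎

**Lemma A.2.** *In the setting of Lemma A.1, let $X_1,\dots,X_J$ be operators, and let $H$ be the Frobenius Gram matrix of the operators $\rho^{1/4}X_j\rho^{1/4}$. Then*

$$\sum_j\mathbb E|\langle\psi|X_j|\psi\rangle|^2\le(1+2^{1-r})^{q/r}\,\|H\|^{1/r}(\operatorname{Tr}H)^{1-1/r}.$$

*Proof.* Regard $\xi(\theta)=\rho^{-1/4}|\psi\rangle\langle\psi|\rho^{-1/4}$ and $v_j=\rho^{1/4}X_j\rho^{1/4}$ as vectors. Since $\psi$ lies in the support of $\rho$, we have $\langle\psi|X_j|\psi\rangle=\langle\xi,v_j\rangle$. The sum therefore equals $\operatorname{Tr}(\Omega\Sigma)$, where $\Omega=\mathbb E\,\xi\xi^\dagger$ and $\Sigma=\sum_jv_jv_j^\dagger$.

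Because $\langle\xi(\theta),\xi(\theta')\rangle=R(\theta,\theta')$, the nonzero spectra of $\Omega$ and $R$ agree. So do those of $\Sigma$ and $H$. Hölder's inequality for Schatten norms gives

$$\operatorname{Tr}(\Omega\Sigma)\le\|R\|_r\|H\|_{r/(r-1)}\le\|R\|_r\,\|H\|^{1/r}(\operatorname{Tr}H)^{1-1/r}.$$

Now apply Lemma A.1. ∎

### A.2 Sampling with bounded variance

A *path from cut $t$* is a sequence $\pi=(y_t,\dots,y_T)$ of bit strings in which $y_{s-1}$ and $y_s$ agree outside $Q_s$. Define

$$A_\pi=\prod_{s>t}\langle y_s|C_s|y_{s-1}\rangle,\qquad e_\pi(\theta)=\exp\Big(\mathrm i\sum_{s>t}\theta_s\cdot y_{s-1}|_{Q_s}\Big)|y_T\rangle .$$

The endpoint and the frequencies of $e_\pi$ determine $\pi$, by reconstructing it backwards. The vectors $e_\pi$ are therefore orthonormal in $L^2(\theta;\mathbb C^{2^m})$. Moreover,

$$U_{>t}|y\rangle=\sum_{\pi:\,y_t=y}A_\pi e_\pi . \tag{4}$$

The same expansion for the first $t$ steps shows that the diagonal of $\mathbb E|\psi_t\rangle\langle\psi_t|$ is $p_t$. Below, a quantity indexed by a string outside $\{0,1\}^m$ is understood to be zero.

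**Lemma A.3.** *Let $\phi$ be a feature at cut $t$ with label $\nu$, and let $\pi$ be a path from cut $t$. Then $\big\langle\phi\,U_{>t}|z\rangle,e_\pi\big\rangle$ vanishes unless $z=y_t-\nu$. Its value $b_\pi(\phi)$ at $z=y_t-\nu$ is computable in time $\mathrm{poly}(m,T,B)$.*

*Proof.* We use backward induction. At cut $T$ the inner product is $\langle z|y_T\rangle$, so the claim holds with $b_\pi(1)=1$.

Consider a candidate $\chi_{j,w}$ and a path $\pi=(y_{t-1},\pi')$. Then

$$\chi_{j,w}U_{>t-1}|z\rangle=e^{\mathrm i\theta_t\cdot(w+z|_{Q_t})}\sum_{z'}\langle z'|C_t|z\rangle\,\phi_{t,j}U_{>t}|z'\rangle,\qquad e_\pi=e^{\mathrm i\theta_t\cdot y_{t-1}|_{Q_t}}e_{\pi'} .$$

In their inner product, averaging over $\theta_t$ forces $z=y_{t-1}-w$ on $Q_t$. The induction hypothesis forces $z'=y_t-\nu_j$. Outside $Q_t$, a nonzero term then requires $z=z'=y_{t-1}-\nu_j$. Hence $z=y_{t-1}-\nu_{j,w}$, and

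$$b_\pi(\chi_{j,w})=\overline{\langle y_t-\nu_j|C_t|y_{t-1}-\nu_{j,w}\rangle}\;b_{\pi'}(\phi_{t,j}). \tag{5}$$

The claim extends to combinations with a common label by conjugate-linearity. Recursion (5) involves at most $9B$ numbers per cut. ∎

Say that $X$ has *pattern* $\nu$ if $X_{zy}=0$ unless $y-z=\nu$. Operators with different patterns are orthogonal under (3).

**Lemma A.4.** *If a feature $\phi$ has label $\nu$, then $X_t[\phi]$ has pattern $\nu$. Each entry of $X_t[\phi]$, and each inner product $\langle X_t[\phi],X_t[\phi']\rangle_t$ between features, has an unbiased estimator with second moment at most one. A sample takes time $\mathrm{poly}(m,T,B)$.*

*Proof.* By (4) and the identity $Oe_\pi=O(y_T)e_\pi$,

$$\langle z|X_t[\phi]|y\rangle=\big\langle\phi U_{>t}|z\rangle,\,OU_{>t}|y\rangle\big\rangle=\mathbf 1[z=y-\nu]\sum_{\pi:\,y_t=y}A_\pi O(y_T)b_\pi(\phi).$$

This proves the first statement.

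Run the Markov chain from $y$, which samples $\pi$ with probability $|A_\pi|^2$, and return

$$\zeta=O(y_T)\,b_\pi(\phi)/\overline{A_\pi}.$$

Its mean is $x_\phi(y):=\langle y-\nu|X_t[\phi]|y\rangle$. If $y-\nu$ is not a bit string, then $\zeta=0$. Otherwise, Bessel's inequality and unitarity give

$$\mathbb E|\zeta|^2\le\sum_{\pi:\,y_t=y}|b_\pi(\phi)|^2\le\big\|\phi\,U_{>t}|y-\nu\rangle\big\|^2=\|\phi\|^2=1 .$$

For two features with the same label $\nu$, draw $y^\circ\sim p_t$. Let $y$ be $y^\circ$ or $y^\circ+\nu$ with equal probability. The inner product (3) equals $\mathbb E[\overline{x_\phi(y)}x_{\phi'}(y)]$. Estimate the two factors using independent paths from $y$. The resulting product is unbiased and has second moment at most one. ∎

### A.3 Proof of Theorem 1

**Running time.** Algorithm 1 makes $O(TB^2)$ estimates, each to accuracy $1/\mathrm{poly}(B)$. Use Lemma A.4, fresh samples, and the median of means on real and imaginary parts. All estimates are then accurate with probability $1-\delta$, in total time $\mathrm{poly}(m,T,B)\log(1/\delta)$. Also $B=T^{O(\log(1/\varepsilon))}$. From now on, assume that all estimates are accurate.

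**Discarded weight.** The definition of $X_{t-1}$ gives the Fourier expansion

$$D_t^\dagger C_t^\dagger X_t[\phi_{t,j}]C_tD_t=\sum_we^{\mathrm iw\cdot\theta_t}X_{t-1}[\chi_{j,w}]. \tag{6}$$

If $X$ has a pattern, then $X^\dagger X$ and $XX^\dagger$ are diagonal. Consequently,

$$\|X\|_t^2=\tfrac12\mathbb E\big(|X\psi_t|^2+|X^\dagger\psi_t|^2\big).$$

Substituting (6) and averaging over $\theta_t$ yields

$$\|X_t[\phi_{t,j}]\|_t^2=\sum_w\|X_{t-1}[\chi_{j,w}]\|_{t-1}^2 .$$

Thus $\operatorname{Tr}G$ at step $t$ equals the total squared norm retained at cut $t$. The initial total is $\|O\|_T^2\le1$. Let $G_t^{\rm dis}$ be the compression of $G$ to the discarded eigenvectors, and let $\tau_t=\operatorname{Tr}G_t^{\rm dis}$. It follows that

$$\operatorname{Tr}G\le1\ \text{ at every step},\qquad\sum_t\tau_t\le1 .$$

The entrywise accuracy gives $\|\widehat G-G\|\le1/B$. The $(B+1)$-th largest eigenvalue of $G$ is at most $1/B$. Every discarded eigenvalue of $\widehat G$ is therefore at most $2/B$, and

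$$\|G_t^{\rm dis}\|\le3/B. \tag{7}$$

**Orthogonality of the errors.** Let $\mathcal S_t$ be the space of functions $\sum_ja_j(\theta_1,\dots,\theta_t)\phi_{t,j}$. These spaces satisfy $\mathcal S_{t-1}\subseteq\mathcal S_t$. The orthogonal projection of $F$ onto $\mathcal S_t$ is

$$F_t=\sum_j\phi_{t,j}\,\langle\psi_t|X_t[\phi_{t,j}]|\psi_t\rangle .$$

Since $F_T=F$, we have $\|F-F_0\|^2=\sum_t\|F_t-F_{t-1}\|^2$. By (6),

$$F_t=\sum_c\chi_c\,\langle\psi_{t-1}|X_{t-1}[\chi_c]|\psi_{t-1}\rangle .$$

This expression is the same in every orthonormal basis of the span of the candidates. Using the basis obtained from $\widehat G$ gives

$$\|F_t-F_{t-1}\|^2=\sum_{\phi\text{ discarded at step }t}\mathbb E\big|\langle\psi_{t-1}|X_{t-1}[\phi]|\psi_{t-1}\rangle\big|^2. \tag{8}$$

**Size of the errors.** Apply to $\psi_{t-1}$ one additional independent uniform phase rotation on each qubit that has been a target. The other qubits are still in state $|0\rangle$. Each operator in (8) has a pattern, so its expectation value changes only by a phase. The new state involves at most $4T$ rotations and has mean $\rho=\operatorname{diag}(p_{t-1})$.

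Since $\sqrt{p(y)p(z)}\le(p(y)+p(z))/2$, the matrix $H$ of Lemma A.2 for the discarded operators satisfies $H\preceq G_t^{\rm dis}$. Our choice of $r$ gives $(1+2^{1-r})^{4T}\le e$. Lemma A.2 and (7) now imply

$$\|F_t-F_{t-1}\|^2\le(3e/B)^{1/r}\tau_t^{1-1/r}.$$

By Hölder's inequality, $\sum_t\tau_t^{1-1/r}\le T^{1/r}$. Hence

$$\|F-F_0\|^2\le(3eT/B)^{1/r}\le\varepsilon^2/2 .$$

Finally, $\widetilde F-F_0$ lies in $\mathcal S_0$ and has squared norm at most $\varepsilon^2/2$. It is orthogonal to $F-F_0$, so $\|F-\widetilde F\|^2\le\varepsilon^2$. ∎

## Appendix B: Proof of Theorem 2

**Reduction to Definition 1.** Diagonalizing the generators gives $W_\ell=S_\ell\Delta_\ell S_\ell^\dagger$ up to a global phase. Here $S_\ell$ is a product of single-qubit unitaries and $\Delta_\ell=\bigotimes_j\operatorname{diag}(1,e^{2\mathrm i\theta_{\ell j}})$. Choose a product unitary $S_{L+1}$ that makes every $S_{L+1}^\dagger O_kS_{L+1}$ diagonal.

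Each $S_{\ell+1}^\dagger V_\ell(x)S_\ell$ consists of one- and two-qubit gates on disjoint qubits, and each of these gates is preceded by uniform phases on its targets. The initial layer $S_1^\dagger$ can be preceded by auxiliary phases, which act trivially on $|0^m\rangle$. Fix an order of the gates and keep those in the past light cone of $O_k$. This expresses $f_k$ as the output of a randomly phased circuit with $T\le2|\mathcal N|$.

Apply Theorem 1 to every $f_k$ at both inputs, with accuracy $\eta=\varepsilon/(3\Lambda)$ and failure probability $\delta/(2m)$. Average each output over the auxiliary phases and subtract its mean. Neither operation increases the error. Call the results $\widetilde f_k$, and put $\widetilde f=N(m)^{-1}\sum_k\widetilde f_k$.

**Error bounds.** Suppose each $h_k$ has mean zero, depends only on the angles in $\mathcal N_k$, has frequencies in $\{0,\pm2\}$ in each angle, and satisfies $\|h_k\|\le c$. Each $\mathcal N_k$ meets at most $|\mathcal M||\mathcal N|$ of the sets $\mathcal N_{k'}$, so

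$$\Big\|\sum_kh_k\Big\|^2\le m|\mathcal M||\mathcal N|c^2 .$$

Each angle occurs in at most $|\mathcal M|$ terms. Cauchy–Schwarz and Parseval give

$$\Big\|\nabla\sum_kh_k\Big\|^2\le|\mathcal M|\sum_k\|\nabla h_k\|^2\le4m|\mathcal M||\mathcal N|c^2 .$$

Taking $h_k=f_k$, and then $h_k=f_k-\widetilde f_k$, we obtain

$$\|f\|,\ \|\nabla f\|\le\sqrt\Lambda,\qquad\|f-\widetilde f\|,\ \|\nabla f-\nabla\widetilde f\|\le\sqrt\Lambda\,\eta .$$

This proves part 2 and bounds both kernels by $\Lambda$. Replacing $f$ by $\widetilde f$ in the inner products that define $K$ and $\mathcal K$ changes them by at most $2\Lambda\eta+\Lambda\eta^2\le\varepsilon$.

**Computing the kernels.** Pad two matrix products with identity factors so that they involve the same gates. By independence of the angles, their inner product is obtained by multiplying the explicit matrices $\mathbb E[\overline{M_t}\otimes M'_t]$. A derivative changes only one factor. Summing over pairs $(k,k')$ and over angles takes time $\mathrm{poly}(m,|\mathcal N|,B)$. Taking real parts proves part 1. ∎

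## Appendix C: Proof of Theorem 4

### C.1 The circuit

Let $g,h:\{0,1\}^m\to\{\pm1\}$ be the oracles. The circuit applies, in order:

1. a Hadamard gate to each of $m$ qubits;
2. the diagonal gate $h$, with empty target set;
3. another Hadamard gate to each of the $m$ qubits;
4. a flip of the output qubit when $g=-1$.

The observable is $Z$ on the output qubit. Only the $m$ phases preceding the second Hadamard layer act nontrivially. With $\widehat g(A)=2^{-m}\sum_zg(z)(-1)^{A\cdot z}$,

$$F(\theta)=2^{-m}\sum_{y,y'}\widehat g(y\oplus y')\,h(y)h(y')\,e^{\mathrm i\theta\cdot(y-y')}.$$

A frequency $\omega\in\{-1,0,1\}^m$ with support $A$ therefore has coefficient

$$\widehat F(\omega)=2^{-m}\,\widehat g(A)\sum_{y:\ y-\omega\in\{0,1\}^m}h(y)h(y\oplus A). \tag{9}$$

The sum has $2^{m-|A|}$ terms. By Parseval, $\operatorname{Var}F\le\mathbb E|\nabla F|^2\le m\operatorname{Var}F$.

### C.2 Two distributions of oracles

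Let $J=\binom mk$, $d=\lfloor\frac12\log_2J\rfloor$ and $a^2=2^d/J\le J^{-1/2}$. Draw a uniform matrix $H\in\mathbb F_2^{d\times m}$. Independently draw standard Gaussians $\xi_A$ for $|A|=k$ and $\gamma_z$ for $z\in\{0,1\}^m$. In both distributions, $g=\operatorname{sign}\Phi$.

- **Null:** $\Phi(z)=\gamma_z+J^{-1/2}\sum_{|A|=k}\xi_A(-1)^{A\cdot z}$, and $h$ is an independent uniformly random function.
- **Planted:** $\Phi(z)=\gamma_z+a\sum_{|A|=k,\,HA=0}\xi_A(-1)^{A\cdot z}$, and $h(y)=h_0(Hy)$ for an independent uniformly random function $h_0$.

Given $H$, the covariance of $\Phi$ is $\mathbf 1[z=z']+\kappa(z\oplus z')$, where $\kappa$ is respectively

$$\kappa_0(u)=J^{-1}\sum_{|A|=k}(-1)^{A\cdot u},\qquad\kappa_H(u)=a^2\sum_{|A|=k}\mathbf 1[HA=0](-1)^{A\cdot u}.$$

The events $HA=0$ are pairwise independent and have probability $2^{-d}$. Thus, for each fixed $u$,

$$\mathbb E_H|\kappa_H(u)-\kappa_0(u)|^2\le a^2\le J^{-1/2}. \tag{10}$$

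**Lemma C.1.** *Under the null distribution, $\mathbb E_\theta|\nabla F|^2\le\varepsilon$ with probability $1-o(1)$. Under the planted distribution, $\operatorname{Var}F\ge4\varepsilon$ with probability at least $1/7$ for large $m$.*

*Proof.* Under the null distribution and for $\omega\ne0$, the terms in (9) involve disjoint pairs of points. They are independent random signs. Summing over the $2^{|A|}$ frequencies with support $A$ gives expected squared weight $2^{-m}\widehat g(A)^2$, conditionally on $g$. The expected variance is thus at most $2^{-m}$. Markov's inequality proves the first claim.

Under the planted distribution, each $A$ with $|A|=k$ and $HA=0$ contributes $2^k$ coefficients equal to $2^{-k}\widehat g(A)$. Hence

$$\operatorname{Var}F\ge2^{-k}W,\qquad W=\sum_{|A|=k,\ HA=0}\widehat g(A)^2\in[0,1].$$

Put $s=\kappa_H(0)$. For each such $A$, the formula for the correlation of a Gaussian with the sign of another gives

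$$\mathbb E[\xi_A\widehat g(A)\mid H]=\sqrt{2/\pi}\;a/\sqrt{1+s}.$$

There are $s/a^2$ such sets. Cauchy–Schwarz therefore gives $\mathbb E[W\mid H]\ge\frac2\pi\frac s{1+s}$. By (10), $s\to1$ in probability, so $\mathbb EW\ge1/4$ for large $m$. It follows that $W\ge1/8$ with probability at least $1/7$. ∎

**Lemma C.2.** *An algorithm making $q\le J^{1/32}$ queries distinguishes the two distributions with advantage $o(1)$.*

*Proof.* Fix the algorithm's random bits. Strengthen each query to return both $\Phi(z)$ and $h(z)$, and assume that the query points $z_1,\dots,z_q$ are distinct. Write $v=(\Phi(z_i))_i$, and define

$$\Gamma_0=I+[\kappa_0(z_i\oplus z_j)]_{ij},\qquad\Gamma_H=I+[\kappa_H(z_i\oplus z_j)]_{ij}.$$

Each query point is determined by the earlier answers. The null density of the transcript is thus $2^{-q}$ times the centered Gaussian density of $v$ with covariance $\Gamma_0$. Given $H$, the planted density has the same form with $\Gamma_H$, provided that the strings $Hz_i$ are distinct.

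Under the null distribution, $H$ is independent of the transcript. Each of the following events has probability $1-o(1)$.

- The strings $Hz_i$ are distinct. The failure probability is at most $q^22^{-d}$.
- $\|\Gamma_H-\Gamma_0\|_F\le J^{-1/8}$. By (10), the failure probability is at most $q^2J^{-1/4}$.
- $v^\top\Gamma_0^{-1}v\le J^{1/16}$. The left side is the sum of the $q$ squared standardized Gaussian innovations, so its mean is $q$.

On these events, put $E=\Gamma_0^{-1/2}(\Gamma_H-\Gamma_0)\Gamma_0^{-1/2}$ and $u=\Gamma_0^{-1/2}v$. Since $\Gamma_0\succeq I$, we have $\|E\|\le J^{-1/8}\le1/2$. The logarithm of the ratio of the planted density to the null density is

$$-\tfrac12\log\det(I+E)-\tfrac12u^\top\big((I+E)^{-1}-I\big)u\ \ge\ -(q+|u|^2)\|E\|\ \ge\ -2J^{-1/16}.$$

The two joint laws of $H$ and the transcript therefore have total variation distance $o(1)$. ∎

### C.3 Proof of Theorem 4

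Suppose an algorithm estimates either quantity as in the theorem. Accept when its output exceeds $2\varepsilon$. By Lemma C.1, the acceptance probability is at least $0.95/7>0.13$ under the planted distribution and at most $0.05+o(1)$ under the null distribution. By Lemma C.2, the algorithm must make more than

$$J^{1/32}\ge(m/k)^{k/32}\ge m^{k/64}$$

queries. ∎
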